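\documentclass[12pt]{article}

\usepackage{latexsym}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\Nsym}{{\mathcal N}_{\mathrm{sym}}}
\newcommand{\av}[1]{\langle #1\rangle_B}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pf}{\noindent{\bf Proof:} }
\newcommand{\done}{\hfill$\Box$\medskip}

\title{Optimal Deviation Bounds under Bounded Noise:\\ a Factor $\pi$ in the Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Hong and Birget bounded the maximum error of wavelet shrinkage for a H\"older
signal observed in independent, zero-mean noise with values in
$[-\frac b2,\frac b2]$. We find the best bound that any estimator can satisfy
in their model, with its exact asymptotic constant, for every known H\"older
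class and for failure probabilities from $9/n$ down to $e^{-o(n)}$. The
effective noise level is $b/2$. It drops to exactly $b/(2\pi)$ if the unknown
noise distributions are all equal, or all symmetric. Wavelet shrinkage with
one deterministic threshold, a localized basis and a fixed coarsest level
cannot realize any of this gain. For H\"older exponents at most 1, and for
general or symmetric noise, we also give explicit finite-sample bounds that
determine the optimal exponent of exponentially small failure probabilities.
\end{abstract}

\newpage

\section{Introduction}

A {\it signal} $f:[0,1]\to{\mathbb R}$ is observed through the $n$ values
$y_i=f_i+e_i$, where $f_i=f(\frac in)$ and $e_i$ is {\it noise}. An
{\it estimator} is a measurable map from $y$ to a vector $\tilde y$, and we
judge it by the maximum error $\|\tilde y-f\|_\infty=\max_i|\tilde y_i-f_i|$.
The model of Hong and Birget \cite{HB} has two hypotheses:

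\smallskip

\noindent $\bullet$ \ The signal lies in a H\"older class $\Lambda^\alpha(M)$,
with $\alpha,M>0$.

\smallskip

\noindent $\bullet$ \ The $e_i$ are independent, $\EE e_i=0$, and
$|e_i|\le\frac b2$. Their distributions are unknown and may differ.

\smallskip

\noindent We keep their convention for H\"older classes. Put $d=0$ if
$\alpha\le1$, and $d=\lfloor\alpha\rfloor$ otherwise. Then
$f\in\Lambda^\alpha(M)$ means that
\begin{equation}\label{holder}
|f^{(d)}(x)-f^{(d)}(x')|\le M|x-x'|^{\alpha-d}\qquad(x\ne x'),
\end{equation}
and, if $\alpha>1$, also that $|f'|\le M$.

The main theorem of \cite{HB} states that wavelet shrinkage achieves
$$\|\tilde y-f\|_\infty^2\le(c_1+c_2\delta)
\Big(\frac{\log n}{n}\Big)^{\frac{2\alpha}{1+2\alpha}}$$
with probability at least $1-9/n^{1+\delta}$. How small can such a bound be
made by an arbitrary estimator? And how much of it is the price of letting the
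noise distributions differ? One might expect that price to be zero, since the
worst case in Hoeffding's inequality is the iid symmetric noise $\pm\frac b2$.
We show that it equals a factor $\pi^2$ in the number of samples.

\medskip

For Gaussian noise, the exact constant for the maximum error is due to
Korostelev \cite{K93} and Donoho \cite{Do}. Exact results for deviation
probabilities were obtained by Korostelev \cite{K96} and by Korostelev and
Leonov \cite{KL}. Korostelev and Spokoiny \cite{KS} treated a Lipschitz signal
at a point, with a given noise distribution. Ma, Verchand and Samworth
\cite{MVS} give general lower bounds at high confidence, up to constant
factors.

It is also known that non-Gaussian noise can be exploited. Averkamp and
Houdr\'e \cite{AH} point out that thresholding can be beaten for particular
noise distributions. Gupta, Lee and Price \cite{GLP} obtain Fisher-information
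bounds for the centre of a symmetric distribution, and Young, Shah and
Samworth \cite{YSS} improve the mean square error of local polynomials by
adapting to the noise. For a single mean, van Parys and Zwart \cite{PZ} find
optimal exponents over moment classes. We know of no earlier work that gives
the exact constant for the equal or symmetric bounded noise classes below, or
that locates the transition between them and the class of \cite{HB}.

\medskip

{\bf Assumptions:} \ Let $\NN$ be the noise class of \cite{HB}. Let
$\NN(\Delta)\subseteq\NN$ be the subclass in which any two of the $n$
distributions are within total variation distance $\Delta$. Thus $\NN(1)=\NN$,
and $\NN(0)$ is iid noise of unknown, possibly asymmetric, distribution. Let
$\Nsym\subseteq\NN$ be the subclass in which each $e_i$ is symmetric; here the
distributions may differ. Estimators may use $\alpha,M,b$ and the confidence
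level.

In the asymptotic statements $\alpha,M,b$ are fixed, $n\to\infty$ through
powers of 2, and the failure probability is $e^{-t}$, where
\begin{equation}\label{range}
\ln(n/9)\le t=t_n=o(n).
\end{equation}
This includes $9/n^{1+\delta}$ for every fixed $\delta>0$. For a noise class
${\mathcal C}$, let $\eps_n^*({\mathcal C})$ be the infimum of the $\eps$ for
which some estimator has $\PP(\|\tilde y-f\|_\infty>\eps)\le e^{-t}$ for all
$f\in\Lambda^\alpha(M)$ and all noise in ${\mathcal C}$.

Let $\kappa_\alpha$ be the infimum of $\int_0^\infty g^2$ over the compactly
supported $g$ on $[0,\infty)$ that have $g(0)=1$ and satisfy (\ref{holder})
with $M=1$. For $\alpha\le1$ the minimizer is $(1-x^\alpha)_+$, so
$\kappa_\alpha=\frac{2\alpha^2}{(1+\alpha)(1+2\alpha)}$. Put
$$\eps_n(\sigma)=M^{\frac1{1+2\alpha}}
\Big(\frac{2\sigma^2t}{\kappa_\alpha n}\Big)^{\frac{\alpha}{1+2\alpha}}.$$

\noindent{\bf Theorem A.} \ {\em Let $\alpha>0$ and assume (\ref{range}). Then
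$$\eps_n^*(\NN)\sim\eps_n\Big(\frac b2\Big),\qquad
\eps_n^*(\NN(0))\sim\eps_n^*(\Nsym)\sim\eps_n\Big(\frac b{2\pi}\Big).$$
More generally, $\eps_n^*(\NN(\Delta_n))$ is asymptotic to $\eps_n(\frac b2)$
if $\Delta_n/\eps_n(b)\to\infty$, and to $\eps_n(\frac b{2\pi})$ if
$\Delta_n/\eps_n(b)\to0$.}

\medskip

For Lipschitz signals, the best bound on the square error at the confidence
level of \cite{HB} is therefore asymptotic to
$\big(\frac32Mb^2(1+\delta)\frac{\ln n}n\big)^{2/3}$. For iid noise it is
smaller by the factor $\pi^{4/3}\approx4.6$. Very little heterogeneity is
needed to lose this factor. Our example is an iid sequence with a {\it known}
smooth density, in which an unknown set of samples has had its sign reversed.

Call an orthogonal discrete wavelet transform {\it localized} if, for a
constant $C$, each row of level $j$ has at most $Cn2^{-j}$ nonzero entries,
each of size at most $C(n2^{-j})^{-1/2}$, and each column meets at most $C$
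rows of any level. (The scaling rows count as rows of the coarsest level
$J_0$.) The Haar transform is an example.

\medskip

\noindent{\bf Theorem B.} \ {\em Assume (\ref{range}), and let the $e_i$ be
iid uniform on $\{\pm\frac b2\}$. Consider hard or soft wavelet shrinkage with
a localized transform, fixed $J_0$, and any deterministic threshold
$\lambda_n$. For every $\theta<1$ and all large $n$, some
$f\in\Lambda^\alpha(M)$ has
$\PP(\|\tilde y-f\|_\infty>\theta\,\eps_n(\frac b2))>e^{-t}$.}

\medskip

The last result holds for every $n$. For $0<u<1$ define
$$\rho_{\NN}(u)=\begin{cases}\dfrac{\sqrt{1-2u}}{1-u}&\text{if }u\le\frac13,\\[3mm]
\dfrac1{2\sqrt u}&\text{if }u\ge\frac13,\end{cases}
\qquad\quad
\rho_{\Nsym}(u)=\cos\frac{\pi}{\lfloor1/u\rfloor+2},$$
and let both functions equal 1 for $u\le0$.

\medskip

\noindent{\bf Theorem C.} \ {\em Let $0<\alpha\le1$, $n\ge1$ and
$0<\eps<\frac b2$, and let ${\mathcal C}$ be $\NN$ or $\Nsym$. Put
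$$E_n=-\sum_{j=0}^{n-1}\ln\rho_{\mathcal C}
\Big(\frac2b\big(\eps-M(j/n)^\alpha\big)\Big).$$
Some estimator has $\PP(\|\tilde y-f\|_\infty>\eps)\le2n\,e^{-E_n}$ for all
$f\in\Lambda^\alpha(M)$ and all noise in ${\mathcal C}$. Every estimator has
$\PP(\|\tilde y-f\|_\infty\ge\eps)\ge\frac12e^{-E_n-2\sqrt{E_n}}$ for some such
signal and noise.}

\medskip

The two exponents are asymptotically equal whenever $E_n/\ln n\to\infty$. This
includes fixed $\eps$, where $E_n/n$ converges to the corresponding integral.
We do not address the mean square error, or adaptation to unknown $\alpha$
and $M$.

\section{Preliminaries}

After rescaling we may assume $b=2$, so that $|e_i|\le1$. We write
$\kappa=\kappa_\alpha$, and $\|\cdot\|$ denotes an $L^2$ norm.

\subsection{Kernels}

Let $H_R$ be the set of functions on $[0,R]$ that satisfy (\ref{holder}) with
$M=1$. We need a one-sided, compactly supported form of the optimal recovery
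kernel of \cite{Do}.

\begin{lem}\label{kernel}
We have $0<\kappa<\infty$. For every $\eta>0$ there are $R\ge1$, a number $s$
with $\sqrt\kappa/(1+\eta)\le s\le\sqrt\kappa$, and a bounded function
$K\ne0$ on $[0,R]$, such that for all $g\in H_R$,
$$\Big|g(0)-\int_0^RKg\Big|\le1-s\|K\|.$$
\end{lem}

\noindent The proof is in the Appendix. Taking $g=0$ shows that $s\|K\|\le1$.

\subsection{Probability inequalities}

Let $S$ be a sum of independent zero-mean variables $X_i$ with
$|X_i|\le a_i\le a$, and let $\Var\,S\le V$. The inequalities of Hoeffding and
Bernstein bound $\PP(|S|\ge z)$ by, respectively,
$$2\exp\Big(-\frac{z^2}{2\sum a_i^2}\Big)\qquad\text{and}\qquad
2\exp\Big(-\frac{z^2}{2V+2az/3}\Big).$$
Kolmogorov's converse inequality (\cite{LT}, Lemma 8.1) gives
$\PP(S\ge z)\ge e^{-(1+o(1))z^2/2}$ when $\Var\,S=1$, $z\to\infty$ and
$az\to0$.

For lower bounds we use a form of Chernoff's change of measure. The
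{\it mirror image} $\check P$ of a distribution $P$ is its image under
$y\mapsto-y$. We write $A(P)=\int\sqrt{dP\,d\check P}$.

\begin{lem}\label{mirror}
Let $P=P_1\times\dots\times P_n$, with all $A(P_i)\ge\frac12$, and put
$E=-\sum\ln A(P_i)$. For any estimator and any $u>0$,
$$\max\big\{P(|\tilde y_1-u|\ge u),\ \check P(|\tilde y_1+u|\ge u)\big\}
\ \ge\ \tfrac12e^{-E-2\sqrt E}.$$
\end{lem}

\pf The two events cover the sample space, so their probabilities add up to at
least $\int\min(dP,d\check P)$. Let
$\nu_i=\sqrt{dP_i\,d\check P_i}/A(P_i)$ and
$X_i=\frac12\ln(dP_i/d\check P_i)$. Taking expectations under the product of
the $\nu_i$, we have
$$\int\min(dP,d\check P)=e^{-E}\,\EE\,e^{-|\sum X_i|}.$$
Each $X_i$ is symmetric under $\nu_i$, and $\EE\cosh X_i\le1/A(P_i)$. Hence
$$\EE X_i^2\le2\big(1/A(P_i)-1\big)\le-4\ln A(P_i).$$
So $\EE|\sum X_i|\le2\sqrt E$, and Jensen's inequality finishes the proof.
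\done

\section{Optimal deviation bound for $\max_i|\tilde y_i-f_i|$}

Theorem A has two cases.

\smallskip

\noindent Case 1: \ ${\mathcal C}=\NN(\Delta_n)$ with
$\Delta_n/\eps_n(b)\to\infty$. We put $\sigma=1$.

\noindent Case 2: \ ${\mathcal C}=\NN(\Delta_n)$ with
$\Delta_n/\eps_n(b)\to0$, or ${\mathcal C}=\Nsym$. We put $\sigma=1/\pi$.

\smallskip

\noindent Let $\eps=\eps_n(\sigma)$, and define the bandwidth $h$ by
$Mh^\alpha=\eps$. Then
\begin{equation}\label{balance}
\kappa\,nh\,\eps^2=2\sigma^2t,\qquad t/n\asymp\eps^{2+1/\alpha},
\end{equation}
and so $\eps\to0$, $h\to0$ and $nh\to\infty$. The proof has three steps:
\begin{itemize}
\item we replace each short block of samples by one number, whose noise
behaves like an average of variables of variance at most about $\sigma^2$;
\item we smooth these numbers with the kernel $K$;
\item we construct noise for which no estimator does better.
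\end{itemize}
Constants, and the symbols $O$ and $o$, may depend on $\alpha$, $M$ and an
accuracy parameter $\eta$. They are uniform in the signal and the noise.

\subsection{The tangent correction}

Fix $\nu$ with $\max(1,\frac1\alpha)<\nu<1+\frac1\alpha$, and let $L$ be a
power of 2 with $L\asymp n\eps^\nu$. By (\ref{balance}), $L\to\infty$ and
\begin{equation}\label{small}
\frac tL+\Big(\frac Ln\Big)^{\min(1,\alpha)}+\sqrt{\frac tn}\ =\ o(\eps).
\end{equation}
Divide the samples into consecutive blocks $B$ of length $L$, and write
$\av{v}$ for the average of a vector $v$ over $B$. The middle term of
(\ref{small}) bounds, up to the factor $M$, the oscillation of $f$ on a block.

Among densities on an interval, the squared cosine has the least Fisher
information (see \cite{Bi}), and its score is a tangent. Using the score of a
least informative distribution is Huber's idea \cite{Hu64}. We take one Newton
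step with this score in each block. Asymmetric noise would bias that step, but
the bias is common to all blocks and can be measured on the whole record.

\begin{lem}\label{block}
Let $\eta>0$. There are statistics $Z_B$ with the following property for
large $n$. For every signal in $\Lambda^\alpha(M)$ and noise in ${\mathcal C}$,
there are independent zero-mean variables $\xi_i=O(1)$ with
$$\frac1L\sum_{i\in B}\Var\,\xi_i\le(1+\eta)^2\sigma^2\quad\text{for all }B,$$
such that, with probability at least $1-e^{-2t}$,
$$Z_B=\av f+\av\xi+o(\eps)\quad\text{uniformly in }B.$$
\end{lem}

\pf In Case 1 take $Z_B=\av y$ and $\xi=e$.

In Case 2 let $\omega=\frac\pi{2(1+\eta)}$ and $\tau(x)=\tan\omega x$ on
$[-1,1]$. Extend $\tau$ to ${\mathbb R}$ by its quadratic Taylor polynomials
at $\pm1$. Then $\tau'\ge\omega$, and $\tau''$ is bounded. Define
$$r_i=y_i-\av y\ \ (i\in B),\qquad \hat\mu=\frac1n\sum_{i=1}^n\tau(r_i),\qquad
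Z_B=\av y+\frac{\av{\tau(r)}-\hat\mu}{\av{\tau'(r)}}.$$
For the analysis put $\mu_i=\EE\tau(e_i)$, $V_B=\EE\av{\tau(e)^2}$,
$D_B=\EE\av{\tau'(e)}$, and
$$\xi_i=(\tau(e_i)-\mu_i)/D_B\qquad(i\in B).$$
On $[-1,1]$ we have $\tau'=\omega(1+\tau^2)$, so $D_B=\omega(1+V_B)$.
Therefore, whatever the noise distributions are,
$$\frac1L\sum_{i\in B}\Var\,\xi_i\le\frac{V_B}{\omega^2(1+V_B)^2}
\le\frac1{4\omega^2}=\frac{(1+\eta)^2}{\pi^2}.$$

Let $\gamma$ be the left side of (\ref{small}) plus $\max_i|\mu_i-\mu_1|$. This
maximum is 0 for $\Nsym$ and $O(\Delta_n)$ for $\NN(\Delta_n)$, so
$\gamma=o(\eps)$. By Hoeffding's inequality, outside an event of probability at
most $8ne^{-4t}\le e^{-2t}$, we have
$$|\av e|+|\av\xi|+|\av{\tau'(e)}-D_B|=O(\sqrt{t/L})=O(\sqrt\gamma)
\quad\text{for all }B,$$
\begin{equation}\label{global}
\frac Ln\sum_BD_B\av{\xi-e}=O(\sqrt{t/n})=O(\gamma).
\end{equation}
Assume these bounds. Since $r_i=e_i-\av e+O(\gamma)$, Taylor's formula gives
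$\tau(r_i)=\tau(e_i)-\tau'(e_i)\av e+O(\gamma)$ and
$\tau'(r_i)=\tau'(e_i)+O(\sqrt\gamma)$. Hence
$$\av{\tau(r)}=\mu_1+D_B\av{\xi-e}+O(\gamma),\qquad
\av{\tau'(r)}=D_B+O(\sqrt\gamma).$$
Averaging the first relation over the blocks and using (\ref{global}), we get
$\hat\mu=\mu_1+O(\gamma)$. As $\av{\xi-e}=O(\sqrt\gamma)$, the fraction in the
definition of $Z_B$ equals $\av{\xi-e}+O(\gamma)$. Adding
$\av y=\av f+\av e$ proves the lemma. \done

\subsection{Application of Bernstein's inequality}

\begin{lem}\label{upper}
In both cases, $\eps_n^*({\mathcal C})\le(1+o(1))\,\eps$.
\end{lem}

\pf Fix $\eta>0$. Take $R,s,K$ from Lemma \ref{kernel} and $Z_B$ from Lemma
\ref{block}. Identify each block with its interval of length $L/n$ in $[0,1]$,
and let $Z$ be the step function with values $Z_B$.

Fix a large integer $N$, and consider the grid of multiples of $h/N$ in
$[0,1]$. At a grid point $x$ let
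$$F^\pm(x)=\int_0^RK(u)\,Z(x\pm hu)\,du.$$
We estimate $f(x)$ by $F(x)=F^+(x)$ if $x<Rh$, by $F(x)=F^-(x)$ if $x>1-Rh$,
and by $F(x)=\frac12(F^+(x)+F^-(x))$ at the remaining ({\it inner}) points.
The functions $u\mapsto f(x\pm hu)/\eps$ lie in $H_R$. So, on the event of
Lemma \ref{block},
\begin{equation}\label{split}
|F(x)-f(x)|\le(1-s\|K\|)\,\eps+|S_x|+o(\eps),
\end{equation}
where $S_x=\sum_Bw_B\av\xi$ and $w_B$ is the coefficient of $Z_B$ in $F(x)$.

Since $K$ is bounded, the independent summands $w_B\xi_i/L$ are
$O(\frac1{nh})$. The Cauchy--Schwarz inequality on each block gives
$\sum w_B^2\le L\|K\|^2/(nh)$. Hence
$$\Var\,S_x\le(1+\eta)^2\sigma^2\|K\|^2/(nh).$$
At inner points both bounds are halved, because the two kernels have disjoint
supports. Apply Bernstein's inequality with
$z=(1+\eta)^2\sqrt\kappa\,\|K\|\,\eps$, which tends to 0. By (\ref{balance}),
for large $n$ we get $\PP(|S_x|>z)\le2e^{-(1+\eta)t}$ at every grid point, and
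$\PP(|S_x|>z)\le2e^{-2(1+\eta)t}$ at inner points.

There are $O(n)$ inner points and at most $2(RN+1)$ others. Since $n\le9e^t$,
all the exceptional events together have probability at most $e^{-t}$ for
large $n$. Outside them, (\ref{split}) and $z\le(1+\eta)^3s\|K\|\eps$ give
$$|F(x)-f(x)|\le\big((1+\eta)^3+o(1)\big)\eps\quad\text{at all grid points.}$$

For each $i$, choose a grid point $x$ within $h/N$ of $\frac in$. Interpolate
$F$ by a polynomial of degree at most $d$ at $x,x\pm h,\dots,x\pm dh$, with one
sign chosen so that the nodes lie in $[0,1]$. Let $\tilde y_i$ be its value at
$\frac in$. The Lagrange weights are $1+O(1/N)$ at $x$ and $O(1/N)$ at the
other nodes. They reproduce the Taylor polynomial of $f$ at $x$, whose
remainder at $x'$ is at most $M|x'-x|^\alpha$. Therefore
$$|\tilde y_i-f_i|\le\big(1+O(1/N)\big)\big((1+\eta)^3+o(1)\big)\eps
+O\big(N^{-\min(1,\alpha)}\big)\eps.$$
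Since $N$ and $\eta$ are arbitrary, the lemma follows. \done

\subsection{The least favourable noise}

\begin{lem}\label{noise}
Let $I>1/\sigma^2$. There are distributions $P_u$, defined for small $|u|$,
such that
$$P_{-u}=\check P_u\qquad\text{and}\qquad-\ln A(P_u)\le Iu^2/2.$$
Moreover, if $\max|f_i|=O(\eps)$ and $n$ is large, then
$P_{f_1}\times\dots\times P_{f_n}$ is a mixture of distributions of $f+e$ with
noise in ${\mathcal C}$.
\end{lem}

\pf For densities $p_u$ with $p_{-u}(y)=p_u(-y)$ we have
$1-A(P_u)=\frac12\|\sqrt{p_u}-\sqrt{p_{-u}}\|^2$.

\smallskip

\noindent Case 2: \ Let $\chi(x)=\cos\frac{\pi x}2$ on $[-1,1]$, and $\chi=0$
elsewhere. Noise that is iid with density $\chi^2$ belongs to both $\NN(0)$ and
$\Nsym$. Put $p_u(y)=\chi(y-u)^2$. Then
$1-A(P_u)\le2u^2\|\chi'\|^2=\pi^2u^2/2$, which suffices.

\smallskip

\noindent Case 1: \ Choose a smooth even function $\chi\ge0$, compactly
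supported in $(-1,1)$, such that $q=\chi^2$ is a density of variance $v>1/I$.
This is possible because $I>1$. The score $S=-2\chi'/\chi$ is an odd element of
$L^2(q)$, and $\int xSq=1$. So $S-x/v$ is odd and orthogonal to $x$. It can
therefore be approximated in $L^2(q)$ by odd polynomials orthogonal to $x$. As
$\int(x/v)^2q=1/v<I$, there is an odd polynomial $\zeta$ with
$$\int x\zeta q=0,\qquad\int(S-\zeta)^2q<I.$$

Let $c=\min(\Delta_n,1)/(1+\max_{[-1,1]}|\zeta|)$, and let $X_1,\dots,X_n$ be
iid with the zero-mean density $q(1+c\zeta)$. Then $-X_i$ has density
$q(1-c\zeta)$, at total variation distance at most $\Delta_n$. So the noise
$e_i=s_iX_i$ lies in $\NN(\Delta_n)$ for every fixed choice of signs $s_i$.

Now mix over independent signs with means $-f_i/c$. This is allowed for large
$n$, since $\eps/c\to0$. Under the mixture the $y_i$ are independent with
densities $p_{f_i}$, where
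$$p_u(y)=q(y-u)\big(1-u\zeta(y-u)\big).$$
This family does not depend on $n$, and $p_{-u}(y)=p_u(-y)$. The map
$u\mapsto\sqrt{p_u}$ is differentiable in $L^2$ at 0, with derivative
$\frac12(S-\zeta)\chi$. Hence
$1-A(P_u)=\frac12u^2\int(S-\zeta)^2q+o(u^2)$, as required. \done

\begin{thm}\label{main}
{\bf (Theorem A)} \ In both cases, $\eps_n^*({\mathcal C})\sim\eps_n(\sigma)$.
\end{thm}

\pf By Lemma \ref{upper}, only the lower bound remains. Let $0<\theta<1$, let
$g$ be admissible in the definition of $\kappa$, and put
$f(x)=\theta\eps\,g(x/h)$. Then $\pm f\in\Lambda^\alpha(M)$ for large $n$; when
$\alpha>1$, note that $|f'|=O(h^{\alpha-1})\to0$. By (\ref{balance}) and
convergence of Riemann sums,
\begin{equation}\label{bump}
f_1\sim\theta\eps,\qquad
\sum_if_i^2\sim2\sigma^2t\,\theta^2\|g\|^2/\kappa.
\end{equation}
Choose $g$ and $I>1/\sigma^2$ so that
$\beta=I\sigma^2\theta^2\|g\|^2/\kappa<1$.

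Apply Lemma \ref{mirror} with $u=f_1$ to the product distribution of Lemma
\ref{noise}. Its mirror image is the corresponding product for $-f$, and
$E\le(\beta+o(1))t$. So for every estimator, under one of the two mixtures, the
error is at least $f_1$ with probability at least
$e^{-(\beta+o(1))t}>e^{-t}$. The same is then true for some component of that
mixture. Thus $\eps_n^*({\mathcal C})\ge f_1$ for large $n$, and we let
$\theta\to1$. \done

\subsection{Wavelet shrinkage}

\noindent{\bf Proof of Theorem B:} \ Let $\sigma=1$ and $\eps=\eps_n(1)$. We
normalize the rows $w$ of the transform to unit length, and write $\lambda$ for
the threshold applied to the coefficients $w\cdot y$. Fix $0<\eta<\frac15$
with $1-4\eta>\theta$.

First suppose that $\lambda\le(1-2\eta)\sqrt{2t}$. Take $f=0$, and a detail row
$w$ of a level $j$ with $n2^{-j}\asymp t/\eps$. Such a level exists, since
$t/\eps\to\infty$ and $t/\eps=o(n)$. We have
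$\sqrt t\,\max|w_i|=O(\sqrt\eps)\to0$. By Kolmogorov's inequality,
$w\cdot e\ge(1-\eta)\sqrt{2t}$ with probability greater than $e^{-t}$. In that
event $w\cdot\tilde y\ge\eta\sqrt{2t}$. As $\sum|w_i|=O(\sqrt{t/\eps})$, the
maximum error is at least a constant times $\sqrt\eps$, which exceeds $\eps$.

Now suppose that $\lambda>(1-2\eta)\sqrt{2t}$. By (\ref{bump}) there is a
signal with $f_1\sim(1-4\eta)\eps$ and
$(\sum f_i^2)^{1/2}\le(1-3\eta)\sqrt{2t}$. Only $O(\ln n)$ rows have
$w_1\ne0$. By Hoeffding's inequality, with probability tending to 1 they all
satisfy $|w\cdot e|\le\eta\sqrt{2t}$, and hence
$|w\cdot y|\le(1-2\eta)\sqrt{2t}$. The detail coefficients among them are set
to 0, and the scaling rows contribute $O(\sqrt{t/n})=o(\eps)$ to $\tilde y_1$.
So $|\tilde y_1-f_1|>\theta\eps$ for large $n$. \done

\section{Deviation bounds for every $n$}

Here ${\mathcal C}$ is $\NN$ or $\Nsym$, and $\rho=\rho_{\mathcal C}$. On
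$[0,1)$ the function $\rho$ is nonincreasing and at least $\frac12$. We first
solve the problem for one sample. We then invert a monotone test, as in Huber
\cite{Hu68}. The duality between tests and Hellinger affinities goes back to
Le Cam and Birg\'e (see also \cite{JN,PZ}). The cosine in $\rho_{\Nsym}$ is the
one in the inequalities of Fej\'er and of Boas and Kac \cite{BK}. In this
section we use the convention $0\cdot\infty=\infty$.

\begin{lem}\label{one}
Let $0<u<1$, and call a variable $e$ admissible if it can be a coordinate of
noise in ${\mathcal C}$.

\smallskip

\noindent (1) \ There is a nondecreasing $\phi_u:{\mathbb R}\to[0,\infty]$,
equal to $0$ near $-\infty$ and to $\infty$ near $+\infty$, such that
$\phi_u(y)\phi_u(-y)\ge1$ for all $y$, and $\EE\phi_u(e-u)=\rho(u)$ for every
admissible $e$.

\smallskip

\noindent (2) \ For some admissible $e$, the distribution $P$ of $u+e$ has
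$A(P)=\rho(u)$.
\end{lem}

\pf We begin with $\NN$. Let $a=u/(1-2u)$ if $u\le\frac13$, and $a=1$
otherwise. Put $\phi_u(y)=\rho(u)(1+a(y+u))$ on $[-1-u,1-u]$, with value 0 to
the left and $\infty$ to the right. This is nondecreasing since $0<a\le1$, and
$\EE\phi_u(e-u)=\rho(u)$ since $\EE e=0$. For $|y|>1-u$ the product
$\phi_u(y)\phi_u(-y)$ is infinite. For $|y|\le1-u$ it is at least
$$\rho(u)^2\big((1+au)^2-a^2(1-u)^2\big)=1.$$

For (2), if $u\le\frac13$ let $P$ be the distribution on $\{\pm(1-u)\}$ with
mean $u$. Then $A(P)=\sqrt{1-u^2/(1-u)^2}=\rho(u)$. If $u>\frac13$, let $e$
take the values $-1,\ 1-2u,\ 1$ with probabilities
$\frac14,\ \frac1{4u},\ \frac34-\frac1{4u}$. Then $\EE e=0$ and
$A(P)=2\sqrt{1/(16u)}=\rho(u)$.

\medskip

For $\Nsym$, let $m=\lfloor1/u\rfloor$ and $s_k=\sin\frac{k\pi}{m+2}$. Then
\begin{equation}\label{sine}
s_{m+2-k}=s_k,\qquad s_{k-1}+s_{k+1}=2\rho(u)s_k.
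\end{equation}
Put $r_k=s_k/s_{k+1}$ for $0\le k\le m$, with $r_k=0$ for $k<0$ and
$r_k=\infty$ for $k>m$. This sequence is nondecreasing, and (\ref{sine}) gives
$$r_k\,r_{m+1-k}=1\ \ (1\le k\le m),\qquad
r_k+r_{m-k}=2\rho(u)\ \ (0\le k\le m).$$
Let $\phi_u=r_k$ on the open interval $U_k=((2k-2-m)u,\,(2k-m)u)$. At the
endpoints, let $\phi_u$ be the mean of its one-sided limits.

Since $-U_k=U_{m+1-k}$, the product inequality holds on the intervals. At an
endpoint it follows from $(r+r')(\frac1r+\frac1{r'})\ge4$, unless one factor is
infinite. Next let $|x|\le1$, so that $|x|<(m+1)u$. If $x-u\in U_k$, then
$0\le k\le m$ and $-x-u\in U_{m-k}$. Hence
$$\phi_u(x-u)+\phi_u(-x-u)=2\rho(u),$$
and this extends to the endpoints by averaging. As $e$ is symmetric, (1)
follows.

For (2), let $e=(2k-m-2)u$ with probability proportional to $s_k^2$, for
$1\le k\le m+1$. This variable is symmetric, and $|e|\le mu\le1$. By
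(\ref{sine}), $A(P)=\sum s_ks_{k+1}/\sum s_k^2=\rho(u)$. \done

\noindent{\bf Proof of Theorem C:} \ Fix $i$ and put
$u_l=\eps-M(|l-i|/n)^\alpha$. With products taken over the $l\in\{1,\dots,n\}$
that have $u_l>0$, define
$$T^+(x)=\prod\phi_{u_l}(y_l-x),\qquad T^-(x)=\prod\phi_{u_l}(x-y_l).$$
Then $T^+$ is nonincreasing and $T^+T^-\ge1$. Let
$\tilde y_i=\sup\{x:T^+(x)\ge1\}$, which is finite and measurable.

If $\tilde y_i>f_i+\eps$, then $T^+(f_i+\eps)\ge1$. The H\"older condition
gives $y_l-f_i-\eps\le e_l-u_l$, so $\prod\phi_{u_l}(e_l-u_l)\ge1$. By Lemma
\ref{one}(1) and Markov's inequality, this has probability at most
$\prod\rho(u_l)$.

If $\tilde y_i<f_i-\eps$, then $T^+(f_i-\eps)<1$, and so $T^-(f_i-\eps)\ge1$.
The same argument applies with $-e$ in place of $e$.

List the distances $|l-i|$ in increasing order. They are bounded term by term
by $0,1,\dots,n-1$, so $\prod\rho(u_l)\le e^{-E_n}$. A union bound over $i$
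proves the first assertion.

For the second, take $f(x)=(\eps-M|x-\frac1n|^\alpha)_+$, which lies in
$\Lambda^\alpha(M)$. Let the $e_l$ be independent and given by Lemma
\ref{one}(2) with $u=f_l$, and let $e_l=0$ where $f_l=0$. The mirror image of
the distribution of $y$ corresponds to the signal $-f$ and the noise $-e$.
Lemma \ref{mirror}, with $u=\eps$ and $E=E_n$, completes the proof. \done

\bigskip

\noindent{\large\bf Appendix}

\bigskip

\noindent{\bf Proof of Lemma \ref{kernel}}

\medskip

\noindent A sufficiently dilated smooth bump shows that $\kappa<\infty$. For
$R\ge1$ put
$$\kappa(R)=\inf\{\|g\|^2:g\in H_R,\ g(0)=1\}\le\kappa.$$
On a unit interval, any $g\in H_R$ is its Taylor polynomial of degree $d$ plus
a remainder whose derivatives of orders $0,\dots,d$ are bounded by 1. All norms
on polynomials of degree at most $d$ are equivalent. Hence
\begin{equation}\label{bounded}
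\|g\|^2\le\kappa+1\quad\Longrightarrow\quad
|g^{(j)}|\le C\ \text{ on }[0,R]\quad(0\le j\le d),
\end{equation}
with $C$ independent of $R$. These functions are equicontinuous, so
$\kappa(R)>0$ and $\kappa>0$.

\medskip

Next we show that $\kappa(R)\to\kappa$ as $R\to\infty$. Let $\chi$ be smooth,
with $0\le\chi\le1$, $\chi(0)=1$, and $\chi=0$ on $[\frac12,\infty)$. For $g$
as in (\ref{bounded}) with $g(0)=1$, put $G(x)=g(x)\chi(x/R)$, extended by 0.
By Leibniz's rule, $G^{(d)}$ is $g^{(d)}\chi(\cdot/R)$ plus terms whose size
and Lipschitz constant are $O(1/R)$.

If $\alpha>d$, the main term has H\"older constant at most
$1+O(R^{d-\alpha})$. If $\alpha=d$, the values of $g^{(d)}$ lie in an interval
of length 1. That interval comes within $O(1/R)$ of 0, by the mean value
theorem applied to $g^{(d-1)}$, so the main term has oscillation at most
$1+O(1/R)$.

In either case $G(\cdot/a)$ is admissible in the definition of $\kappa$ for
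some $a=1+o(1)$, uniformly in $g$. Thus $\kappa\le(1+o(1))\kappa(R)$. We fix
$R$ so that $s=\sqrt{\kappa(R)}\ge\sqrt\kappa/(1+\eta)$.

\medskip

In $L^2[0,R]\times{\mathbb R}$, the convex set $\{(g,g(0)):g\in H_R\}$ is
disjoint from the open convex set $\{(v,z):\|v\|<s,\ z>1\}$. By the
Hahn--Banach theorem there is $(K,c)\ne0$ such that
$$c\,g(0)-\int Kg\ \le\ cz-\int Kv$$
for all such $g,v,z$. Letting $z\to\infty$ gives $c\ge0$. If $c=0$, then $g=0$
forces $K=0$. So we may take $c=1$, and then $g(0)-\int Kg\le1-s\|K\|$.
Replacing $g$ by $-g$ gives the stated inequality. Since $H_R$ contains all
constants, $K\ne0$.

Finally, take $g_j\in H_R$ with $g_j(0)=1$ and $\|g_j\|\to s$. The inequality
gives $\int Kg_j\ge s\|K\|$, so $g_j\to sK/\|K\|$ in $L^2$. By
(\ref{bounded}), $K$ is bounded. \done

\end{document}
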